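# A short proof that clustering preserves synchronization in tree networks of passive systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besselink, Sandberg and Johansson showed that clustering adjacent subsystems preserves synchronization in a network of identical, minimal, passive linear subsystems, provided that the underlying graph is a tree and the directed graph has a rooted spanning tree. In this paper, a short and self-contained proof of their theorem is given under the same assumptions. It rests on one observation: along a non-decaying mode of the state differences, passivity forces the two most distant outputs to coincide. No information on the Laplacian spectrum, no modal decomposition and no Lyapunov equation is needed. The companion result, that diagonal generalized edge Gramians are inherited by the clustered network whenever they exist, is obtained without computing a Schur complement.

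## I. Introduction

Models of power grids, buildings and other large networks are often too complex for analysis or controller design. Clustering simplifies such a model by merging subsystems, so that the result is again a network. A basic requirement is that the reduced network synchronizes if the original one does.

For identical passive subsystems on a weighted directed tree, this was established by Besselink, Sandberg and Johansson [1, Theorem 9]. They also showed that the diagonal matrices used to rank the edges remain valid after clustering [1, Theorem 10]. The method is developed further in [2] and surveyed in [3]. The synchronization proof in [1] factorizes the Laplacian and locates the spectrum of an edge Laplacian, using [9], a rank criterion and Perron-Frobenius theory. It then solves a Lyapunov inequality and applies LaSalle's invariance principle. A similar Lyapunov argument appears in [11].

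A shorter known route is the modal one, which has three steps. First, the Laplacian of a graph with a rooted spanning tree has a simple zero eigenvalue, and its other eigenvalues $\lambda$ lie in the open right half-plane [9]. Second, a triangularization reduces synchronization to stability of the matrices $A-\lambda BC$ [4]. Third, passivity and observability make these matrices Hurwitz. In [3] and [6], the modal criterion is applied to clustered undirected networks, together with the fact that clustering preserves connectivity. Synchronization of passive subsystems on general graphs with a rooted spanning tree is also known, see, e.g., [7].

The current paper removes the first two of these steps. The usual energy identity for an eigenvector is applied directly to the differences between subsystems, and is evaluated at the pair whose outputs are farthest apart. Considering such a pair is a classical device in the study of consensus, where the spread of the states is shown to shrink [8], [10]. To the best of my knowledge, its use on the outputs of an eigenvector of a passive network is new. The theorems themselves are not new, and the projection and the edge Gramians are those of [1].

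The complete proof of synchronization preservation consists of Lemma 1, Theorem 2 and Lemma 3 below. From outside, it uses only the fact that a Hurwitz matrix generates exponentially decaying solutions.

Section II fixes the model, and Section III treats synchronization. Clustering is the subject of Section IV. An example and conclusions follow in Sections V and VI.

*Notation.* The $k$-th unit vector is $e_k$, the Kronecker product is $\otimes$, and $^*$ is the conjugate transpose. For complex vectors, $\langle a,b\rangle=\operatorname{Re}(a^*b)$ and $|a|^2=\langle a,a\rangle$.

## II. Problem setting

Consider $N$ copies of a minimal system in port-Hamiltonian form,
$$
\dot x_k=Ax_k+Bv_k,\qquad z_k=Cx_k,\qquad A=(J-R)Q,\qquad C=B^{\mathrm T}Q. \tag{1}
$$
Here, $x_k\in\mathbb R^n$ and $v_k,z_k\in\mathbb R^m$, and the real matrices satisfy $Q=Q^{\mathrm T}\succ0$, $J=-J^{\mathrm T}$ and $R=R^{\mathrm T}\succcurlyeq0$. In the absence of external inputs, the copies are coupled by
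$$
v_k=\sum_{l} w_{kl}(z_l-z_k), \tag{2}
$$
where $w_{kl}\ge0$ and $w_{kk}=0$. The Laplacian of these weights is
$$
L=\sum_{k,l}w_{kl}\,e_k(e_k-e_l)^{\mathrm T}. \tag{3}
$$
With arbitrary real input and output matrices $G$ and $H$, the network reads
$$
\Sigma:\quad \dot x=(I\otimes A-L\otimes BC)x+(G\otimes B)u,\qquad y=(H\otimes C)x. \tag{4}
$$
It is said to *synchronize* if, for $u=0$, every solution satisfies $x_k(t)-x_l(t)\to0$ for all $k,l$.

The *underlying graph* has an edge $\{k,l\}$ whenever $w_{kl}+w_{lk}>0$. The weights are called *rooted* if there is a vertex $r$ such that every $k\ne r$ has a *parent* $p(k)$ with $w_{k,p(k)}>0$, and repeatedly taking parents leads from every vertex to $r$. This says precisely that the directed graph contains a directed rooted spanning tree. The standing assumption of [1] is therefore the following.

**Assumption 1.** The underlying graph is a tree, and the weights are rooted.

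Under Assumption 1, the edges of the tree are exactly the $N-1$ pairs $\{k,p(k)\}$ with $k\neq r$. One-way edges ($w_{p(k),k}=0$) and lossless subsystems ($R=0$) are allowed.

## III. Farthest pairs and synchronization

The difference of two subsystems is again a system of the form (1), and the coupling supplies it with the power $\langle z_i-z_j,v_i-v_j\rangle$. The next lemma shows that this power is negative for some pair, unless all outputs agree.

**Lemma 1.** *Let the weights be rooted, let $z_1,\dots,z_N\in\mathbb C^m$, and define $v_k$ by (2). If*
$$
\langle z_i-z_j,\;v_i-v_j\rangle\ge0\quad\text{for all } i,j, \tag{5}
$$
*then $z_1=\dots=z_N$.*

*Proof.* Let $(i,j)$ maximize $|z_i-z_j|$ and put $d=z_i-z_j$. For every $k$, maximality gives $|(z_k-z_i)+d|^2\le|d|^2$, that is,
$$
2\langle d,z_k-z_i\rangle\le-|z_k-z_i|^2 .
$$
Multiply by $w_{ik}$, sum over $k$, and add the same inequality with $i$ and $j$ exchanged. By (5),
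$$
0\le2\langle d,v_i-v_j\rangle\le-\sum_k w_{ik}|z_k-z_i|^2-\sum_k w_{jk}|z_k-z_j|^2 .
$$
Thus all terms on the right vanish. If $i\ne r$, it follows that $z_{p(i)}=z_i$, so that $(p(i),j)$ is again a maximizing pair. Repeating this up to the root gives $z_i=z_r$. By symmetry $z_j=z_r$, and hence $d=0$. ∎

Synchronization now follows by applying the lemma to an eigenvector.

**Theorem 2.** *Consider the network (4) with minimal subsystems (1) and rooted weights. Then, $\Sigma$ synchronizes, and the convergence is exponential.*

*Proof.* For $u=0$, the differences $\delta_k=x_k-x_r$ satisfy
$$
\dot\delta_k=A\delta_k+B(v_k-v_r),\qquad v_k=\sum_l w_{kl}(C\delta_l-C\delta_k),
$$
with $\delta_r=0$. This is a linear system $\dot\delta=M\delta$ in $\delta=(\delta_k)_{k\ne r}$, and it suffices to show that $M$ is Hurwitz.

Let $M\delta=s\delta$ with $\delta$ complex and $\operatorname{Re}s\ge0$, and write $z_k=C\delta_k$. For any $i,j$, the vector $\eta=\delta_i-\delta_j$ satisfies
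$$
s\eta=A\eta+B(v_i-v_j).
$$
Multiplying by $\eta^*Q$ and taking real parts gives, by (1),
$$
0\le(\operatorname{Re}s)\,\eta^*Q\eta=-\eta^*QRQ\eta+\langle z_i-z_j,v_i-v_j\rangle .
$$
As $R\succcurlyeq0$, condition (5) holds. By Lemma 1, $z_k=z_r=0$ for all $k$, and so all $v_k$ vanish. Hence $A\delta_k=s\delta_k$ and $C\delta_k=0$, and observability gives $\delta_k=0$. Therefore, $M$ has no eigenvalue with $\operatorname{Re}s\ge0$. ∎

*Remark 1.* Along an arbitrary trajectory, the pair with the most distant outputs need not be the pair with the largest energy $\eta^*Q\eta$, so that the consensus argument does not apply directly. Along an eigenvector, all these energies are multiples of $e^{2t\operatorname{Re}s}$. A single pair that loses energy then determines the sign of $\operatorname{Re}s$.

*Remark 2.* For $A=0$ and $B=C=1$, the eigenvalues of $-M$ are those of $L$ with one zero removed. The spectral property on which the earlier proofs rely is thus a special case of Theorem 2.

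## IV. Model reduction through clustering

### A. Edge controllability and observability

The following notions from [1] serve to select the edge to be clustered. They are needed only in Theorem 5.

Order and orient the edges of the tree arbitrarily. To the edge oriented as $(k,l)$, assign the column $e_k-e_l$ of a matrix $E$ and the column $w_{kl}e_k-w_{lk}e_l$ of a matrix $F$. The edge Laplacian is $L_{\rm e}=E^{\mathrm T}F$.

**Definition 1.** Diagonal matrices $\Pi^{\rm c}\succcurlyeq0$ and $\Pi^{\rm o}\succcurlyeq0$ define the *generalized edge controllability Gramian* $\Pi^{\rm c}\otimes Q^{-1}$ and the *generalized edge observability Gramian* $\Pi^{\rm o}\otimes Q$ if, respectively,
$$
L_{\rm e}\Pi^{\rm c}+\Pi^{\rm c}L_{\rm e}^{\mathrm T}\succcurlyeq E^{\mathrm T}GG^{\mathrm T}E,\qquad
L_{\rm e}^{\mathrm T}\Pi^{\rm o}+\Pi^{\rm o}L_{\rm e}\succcurlyeq F^{\mathrm T}H^{\mathrm T}HF .
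$$

Written as quadratic forms, these conditions state that, for all $q\in\mathbb R^{N-1}$,
$$
2\,(F^{\mathrm T}Eq)^{\mathrm T}\Pi^{\rm c}q\ge|G^{\mathrm T}Eq|^2, \tag{6}
$$
$$
2\,(E^{\mathrm T}Fq)^{\mathrm T}\Pi^{\rm o}q\ge|HFq|^2. \tag{7}
$$
In [1], the edge with the smallest diagonal entry of $\Pi^{\rm c}\Pi^{\rm o}$ is clustered. The results below hold for any edge.

### B. One-step reduction by clustering

Let $\{i,j\}$ be an edge. Let $k\mapsto\hat k$ map $\{1,\dots,N\}$ onto $\{1,\dots,N-1\}$ with $\hat\imath=\hat\jmath$, and put
$$
\theta_i=\frac{w_{ji}}{w_{ij}+w_{ji}},\qquad \theta_j=\frac{w_{ij}}{w_{ij}+w_{ji}},\qquad \theta_k=1\quad(k\ne i,j).
$$
The projection matrices $V,W\in\mathbb R^{N\times(N-1)}$ of [1] are given by
$$
V^{\mathrm T}e_k=e_{\hat k},\qquad W^{\mathrm T}e_k=\theta_ke_{\hat k}. \tag{8}
$$
They satisfy $W^{\mathrm T}V=I$, as $\theta_i+\theta_j=1$. The clustered network $\hat\Sigma$, with states $\xi_1,\dots,\xi_{N-1}$, is (4) with $L,G,H$ replaced by
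$$
\hat L=W^{\mathrm T}LV,\qquad \hat G=W^{\mathrm T}G,\qquad \hat H=HV. \tag{9}
$$

**Lemma 3.** *Let Assumption 1 hold. Then, $\hat L$ is the Laplacian of the tree obtained by contracting $\{i,j\}$, with weights*
$$
\hat w_{\hat k\hat l}=\theta_kw_{kl} \tag{10}
$$
*in both directions of each remaining edge $\{k,l\}$. These weights satisfy Assumption 1.*

*Proof.* By (3) and (8),
$$
\hat L=\sum_{k,l}\theta_kw_{kl}\,e_{\hat k}(e_{\hat k}-e_{\hat l})^{\mathrm T}.
$$
The terms of the edge $\{i,j\}$ vanish, and the other edges correspond one-to-one to the edges of the contracted tree. This gives (10).

The construction is symmetric in $i$ and $j$, so it can be assumed that $i=p(j)$. Then $w_{ji}>0$, and so $\theta_k>0$ for every $k\ne j$. The remaining edges are $\{k,p(k)\}$ with $k\ne r,j$, and each of them carries the positive weight $\theta_kw_{k,p(k)}$ from (10). Hence every edge of the contracted tree is present, and $\hat k\mapsto\widehat{p(k)}$, for $k\ne r,j$, is a parent map with root $\hat r$. ∎

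### C. Synchronization preservation and multi-step reduction

The main result, which contains [1, Theorem 9], is now immediate.

**Theorem 4.** *Consider the network (4) with minimal subsystems (1), and let Assumption 1 hold. Let $\hat\Sigma$ be obtained by clustering any edge as in (9), or by any number of such steps. Then, for $u=0$, every solution of $\hat\Sigma$ satisfies*
$$
\lim_{t\to\infty}\big(\xi_k(t)-\xi_l(t)\big)=0\quad\text{for all }k,l,
$$
*and the convergence is exponential.*

*Proof.* By Lemma 3, each step yields a network of the same subsystems that satisfies Assumption 1. Theorem 2 applies to it. ∎

It remains to show that the Gramians need not be recomputed between steps, which is [1, Theorem 10]. The proof in [1] identifies the reduced edge Laplacian with a Schur complement and then applies a congruence, following [5]. The argument below amounts to the same congruence, but avoids the computation by choosing a suitable test vector.

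**Theorem 5.** *Let Assumption 1 hold, and let $\hat\Sigma$ be obtained by clustering an edge as in (9). If $\Pi^{\rm c}$ defines a generalized edge controllability Gramian of $\Sigma$, then deleting the row and column of that edge gives one for $\hat\Sigma$. The same holds for $\Pi^{\rm o}$ and observability.*

*Proof.* Number the edge $\{i,j\}$ last, and let $a$ and $b$ be the last columns of $E$ and $F$, so that $a^{\mathrm T}b=w_{ij}+w_{ji}>0$. Let $\hat E$ and $\hat F$ be the matrices of Section IV-A for $\hat\Sigma$, with the inherited order and orientation of edges. By (8), (10) and $\theta_iw_{ij}=\theta_jw_{ji}$,
$$
V^{\mathrm T}E=[\,\hat E\;\;0\,],\qquad W^{\mathrm T}F=[\,\hat F\;\;0\,]. \tag{11}
$$
As $V$ and $W$ have rank $N-1$, the last columns in (11) show that $\operatorname{im}V=\ker a^{\mathrm T}$ and $\operatorname{im}W=\ker b^{\mathrm T}$.

Given $\hat q\in\mathbb R^{N-2}$, append a last entry to obtain a vector $q$ with $a^{\mathrm T}Fq=0$. This is possible since $a^{\mathrm T}b\ne0$. Then $Fq\in\operatorname{im}V$, and $W^{\mathrm T}V=I$ gives
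$$
Fq=VW^{\mathrm T}Fq=V\hat F\hat q .
$$
Consequently, by (9) and (11),
$$
HFq=\hat H\hat F\hat q,\qquad E^{\mathrm T}Fq=\begin{bmatrix}\hat E^{\mathrm T}\hat F\hat q\\0\end{bmatrix}.
$$
Since $\Pi^{\rm o}$ is diagonal, inequality (7) for $\Sigma$ at $q$ is exactly inequality (7) for $\hat\Sigma$ at $\hat q$, with the truncated matrix. Exchanging $(E,V,a,G^{\mathrm T})$ with $(F,W,b,H)$ proves the same for (6). ∎

By Lemma 3, Theorem 5 can be applied repeatedly as well.

## V. Illustrative example

Consider three undamped oscillators, given by (1) with
$$
Q=I,\qquad R=0,\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.
$$
They are placed on a path with root $1$ and weights $w_{21}=2$, $w_{12}=0$ and $w_{23}=w_{32}=1$. Let $G=e_1$ and $H=e_2^{\mathrm T}$. With $E=[\,e_2-e_1\;\;e_3-e_2\,]$, one finds
$$
F=[\,2e_2\;\;e_3-e_2\,],\qquad L_{\rm e}=\begin{bmatrix}2&-1\\-2&2\end{bmatrix},
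$$
and Definition 1 is met by $\Pi^{\rm c}=\operatorname{diag}(\tfrac12,1)$ and $\Pi^{\rm o}=\operatorname{diag}(1,\tfrac12)$.

Clustering $\{2,3\}$ gives $\theta_2=\theta_3=\tfrac12$, and the cluster follows the root with weight $1$. For the truncated matrices, (6) and (7) reduce to $1\ge1$ and $2\ge1$.

Clustering the one-way edge $\{1,2\}$ gives $\theta_2=0$. The influence of subsystem $3$ on the cluster disappears, but the weight $w_{32}=1$ towards its parent survives, as Lemma 3 guarantees. Now (6) and (7) reduce to $2\ge1$ and $1\ge0$.

In both cases, the difference of the two remaining states is governed by $A-BC$. Its characteristic polynomial is $s^2+s+1$, in agreement with Theorem 4.

## VI. Conclusions

For identical minimal passive linear subsystems on a tree with rooted weights, preservation of synchronization under clustering has been reduced to two elementary facts. Contracting an edge keeps the weights rooted, and with rooted weights the coupling extracts energy from some farthest pair unless all outputs agree. The inheritance of generalized edge Gramians, when these exist, follows by restricting a quadratic inequality to a hyperplane.

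## References

[1] B. Besselink, H. Sandberg, and K.H. Johansson. Model reduction of networked passive systems through clustering. arXiv:1312.7412, 2013.

[2] B. Besselink, H. Sandberg, and K.H. Johansson. Clustering-based model reduction of networked passive systems. *IEEE Transactions on Automatic Control*, 61(10):2958–2973, 2016.

[3] X. Cheng, J.M.A. Scherpen, and H.L. Trentelman. Reduced-order modeling of large-scale network systems. arXiv:2102.00986, 2021.

[4] J.A. Fax and R.M. Murray. Information flow and cooperative control of vehicle formations. *IEEE Transactions on Automatic Control*, 49(9):1465–1476, 2004.

[5] K. Fernando and H. Nicholson. Singular perturbational model reduction of balanced systems. *IEEE Transactions on Automatic Control*, 27(2):466–468, 1982.

[6] H.-J. Jongsma, P. Mlinarić, S. Grundel, P. Benner, and H.L. Trentelman. Model reduction of linear multi-agent systems by clustering and associated $\mathcal H_2$- and $\mathcal H_\infty$-error bounds. arXiv:1610.02432, 2016.

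[7] Z. Liu, M. Zhang, A. Saberi, and A.A. Stoorvogel. State synchronization of multi-agent systems via static or adaptive nonlinear dynamic protocols. *Automatica*, 95:316–327, 2018.

[8] L. Moreau. Stability of multiagent systems with time-dependent communication links. *IEEE Transactions on Automatic Control*, 50(2):169–182, 2005.

[9] W. Ren and R.W. Beard. Consensus seeking in multiagent systems under dynamically changing interaction topologies. *IEEE Transactions on Automatic Control*, 50(5):655–661, 2005.

[10] J.N. Tsitsiklis, D.P. Bertsekas, and M. Athans. Distributed asynchronous deterministic and stochastic gradient optimization algorithms. *IEEE Transactions on Automatic Control*, 31(9):803–812, 1986.

[11] S.E. Tuna. Synchronizing continuous-time neutrally stable linear systems via partial-state coupling. arXiv:0801.3185, 2008.
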